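# Universality and Persistency of Excitation: A Short Proof by Polynomial Division

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the controllable discrete-time linear systems with $n$ states and given numbers of inputs and outputs. A finite input is universal if, for each of these systems and each initial state, the length-$L$ windows of the noise-free data span all trajectories of length $L$. Shakouri, van Waarde, and Camlibel proved that the universal inputs are exactly those that are persistently exciting of order $n+L$. We give a short, self-contained proof of their theorem. For necessity, we divide a polynomial that annihilates the input by $(z-\lambda)^n$. The remainder defines a controllable system, and the quotient defines a law that the data obey but the system does not. The same identity, read in reverse, gives sufficiency.

## I. Introduction

According to the fundamental lemma of Willems et al. [1], one experiment is enough to describe a controllable linear system. If the system has $n$ states and the input is persistently exciting of order $n+L$, then every trajectory of length $L$ is a linear combination of windows of the recorded data. This description underlies methods for data-driven simulation [2], feedback design [3], and predictive control [4].

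The lemma has several proofs. A state-space proof is given in [5], and the proof in [6] builds on the work of Green and Moore [7]. For single-input systems, [8] gives a constructive proof and describes the special initial states that make the extra excitation necessary.

The converse is due to Shakouri, van Waarde, and Camlibel [9, Thm. 4]. They call an input *universal* if the conclusion of the lemma holds for all controllable systems of the given dimensions and all initial states, and they show that such an input must be persistently exciting of order $n+L$. Later work treats prior knowledge of the system [10], generic initial states in the single-input single-output case [11], and infinite-dimensional systems [12].

The only proof we know of the converse in its full generality is the original one, which draws on [13, Lem. 24]. It builds a system by a matrix recursion, specifies an initial state, and computes the entire state trajectory by two inductions. This leads us to ask:

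> *Can the converse be proved without computing a state trajectory?*

We show that it can, by one division with remainder and one scalar difference equation. The argument covers all dimensions and all data lengths without case distinctions. We also include a proof of sufficiency, so the only result we take from systems theory is the Hautus test. The theorem is that of [9], and our contribution is the shorter proof of necessity. The ideas borrowed from [6], [7], and [9] are identified in Section IV-A.

Section II fixes the setting, and Section III contains the complete proof. Section IV compares it with earlier work and treats input-state data. Section V works through an example, and Section VI concludes.

### Notation

We write $\mathbb Z_+$ for the nonnegative integers and $\mathbb N$ for the positive ones. The set of integers $t$ with $i\le t\le j$, which may be empty, is $[i,j]$. For a signal $v:\mathbb Z_+\to\mathbb R^d$, the column vector $v_{[i,j]}$ stacks $v(i),\dots,v(j)$, and

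$$
\mathcal H_k(v_{[0,T-1]}):=\begin{bmatrix}v_{[0,k-1]}&v_{[1,k]}&\cdots&v_{[T-k,T-1]}\end{bmatrix}.
$$

The sequence $v_{[0,T-1]}$ is *persistently exciting of order $k$* if this matrix has rank $dk$. For $k>T$ the matrix has no columns, and the condition fails.

The shift operator is $(\sigma v)(t):=v(t+1)$. A polynomial matrix $P(z)=\sum_iP_iz^i$ acts on signals by $(P(\sigma)v)(t)=\sum_iP_iv(t+i)$, and products of polynomials act by composition.

## II. Problem Statement

Fix $n,m,p\in\mathbb N$. We study systems

$$
\sigma x=Ax+Bu,\qquad y=Cx+Du, \tag{1}
$$

whose signals $u$, $x$, $y$ are defined on $\mathbb Z_+$ and take values in $\mathbb R^m$, $\mathbb R^n$, $\mathbb R^p$. Let $\mathcal M_{\rm cont}$ be the set of real quadruples $(A,B,C,D)$ of these dimensions with $(A,B)$ controllable. The *behavior* $\mathfrak B(A,B,C,D)$ consists of the pairs $(u,y)$ that satisfy (1) for some $x$. The *$k$-restricted behavior* is

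$$
\mathfrak B_k(A,B,C,D):=\left\{\begin{bmatrix}u_{[0,k-1]}\\ y_{[0,k-1]}\end{bmatrix}\;\middle|\;(u,y)\in\mathfrak B(A,B,C,D)\right\}.
$$

**Definition 1** ([9, Def. 3]). Let $T\in\mathbb N$ and $L\in[1,T]$. The input $u_{[0,T-1]}$ is *universal for determining the $L$-restricted behavior* if

$$
\mathfrak B_L(A,B,C,D)=\operatorname{im}\begin{bmatrix}\mathcal H_L(u_{[0,T-1]})\\ \mathcal H_L(y_{[0,T-1]})\end{bmatrix} \tag{2}
$$

whenever $(A,B,C,D)\in\mathcal M_{\rm cont}$ and $\begin{bmatrix}u_{[0,T-1]}\\ y_{[0,T-1]}\end{bmatrix}\in\mathfrak B_T(A,B,C,D)$.

The problem is to characterize these inputs. We first express persistency of excitation in terms of polynomials. Let $\mathcal P_k$ be the space of polynomials $\eta(z)=\sum_{i=0}^{k-1}\eta_iz^i$ with coefficients $\eta_i\in\mathbb R^{1\times m}$. The entries of $\begin{bmatrix}\eta_0&\cdots&\eta_{k-1}\end{bmatrix}\mathcal H_k(u_{[0,T-1]})$ are the values of $\eta(\sigma)u$ on $[0,T-k]$. Hence $u_{[0,T-1]}$ is persistently exciting of order $n+L$ exactly when $\eta=0$ is the only solution of

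$$
\eta\in\mathcal P_{n+L},\qquad \eta(\sigma)u=0\ \text{ on }[0,T-n-L]. \tag{3}
$$

This remains true for $T<n+L$, when the interval is empty.

## III. Main Results

The result to be proved is the following.

**Theorem 2** ([9, Thm. 4]). *For every $T\in\mathbb N$ and $L\in[1,T]$, the inputs $u_{[0,T-1]}$ that are universal for determining the $L$-restricted behavior are precisely those that are persistently exciting of order $n+L$.*

We use the textbook fact that a difference equation of order $n$ has a realization with $n$ states (see, e.g., [14]). For completeness, we prove the case we need. Let $e_1$ be the first unit vector of $\mathbb R^p$.

**Lemma 3.** *Let $\lambda\in\mathbb R$ and $r\in\mathcal P_n$ satisfy $r(\lambda)\ne0$. Then there is a system in $\mathcal M_{\rm cont}$ whose behavior consists of all pairs $(u,e_1f)$, with $f$ a scalar signal, such that*

$$
(\sigma-\lambda)^nf=r(\sigma)u. \tag{4}
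$$

*Proof.* Write $r(z)=\sum_{i=1}^nb_i(z-\lambda)^{i-1}$ and take the system

$$
(\sigma-\lambda)x_1=b_1u,\qquad (\sigma-\lambda)x_i=x_{i-1}+b_iu\quad(i\in[2,n]),\qquad y=e_1x_n .
$$

Given $u$ and $x_n=f$, the equations with $i\ge2$ simply define $x_{n-1},\dots,x_1$ in turn. Substituting the result into the first equation turns it into (4), so the behavior is as claimed. The matrix $A$ is a Jordan block whose left eigenvectors are multiples of $\begin{bmatrix}1&0&\cdots&0\end{bmatrix}$, and the first row of $B$ is $b_1=r(\lambda)\neq0$. No left eigenvector of $A$ annihilates $B$, so $(A,B)$ is controllable by the Hautus test. ∎

*Proof of Theorem 2.* **Necessity.** Suppose that $u_{[0,T-1]}$ is not persistently exciting of order $n+L$, and extend it by zero to $\mathbb Z_+$. Take $\eta\ne0$ satisfying (3) and $\lambda\in\mathbb R$ with $\eta(\lambda)\neq0$. Divide each entry of $\eta$ by $a(z):=(z-\lambda)^n$ to get

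$$
\eta=aq+r,\qquad q\in\mathcal P_L,\quad r\in\mathcal P_n. \tag{5}
$$

Since $r(\lambda)=\eta(\lambda)\ne0$, Lemma 3 gives a controllable system described by (4).

Define the scalar signal $\varepsilon$ by the recursion

$$
a(\sigma)\varepsilon=\eta(\sigma)u,\qquad \varepsilon(0)=\dots=\varepsilon(n-1)=0. \tag{6}
$$

Here $\varepsilon(t+n)$ is $(\eta(\sigma)u)(t)$ plus a linear combination of the preceding $n$ values of $\varepsilon$. By (3), therefore, $\varepsilon=0$ on $[0,T-L]$.

By (5) and (6), the signal $f:=\varepsilon-q(\sigma)u$ satisfies (4). Thus $y:=e_1f$ is an output of the system for the input $u$, and

$$
e_1^\top y(t)+\sum_{i=0}^{L-1}q_iu(t+i)=\varepsilon(t)=0\qquad\text{for all }t\in[0,T-L]. \tag{7}
$$

This is one homogeneous linear equation satisfied by every column of the matrix in (2). The pair $\bar u=0$, $\bar y(t)=\lambda^te_1$ also belongs to the behavior, by (4). Its first window violates that equation, because $e_1^\top\bar y(0)=1$. Hence (2) fails, and the input is not universal.

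**Sufficiency.** Let $(u,x,y)$ satisfy (1), with $(A,B)$ controllable and $u_{[0,T-1]}$ persistently exciting of order $n+L$. We claim that

$$
\begin{bmatrix}\mathcal H_L(u_{[0,T-1]})\\ \mathcal H_1(x_{[0,T-L]})\end{bmatrix} \tag{8}
$$

has full row rank. A vector in its left kernel amounts to $q\in\mathcal P_L$ and $w\in\mathbb R^n$ such that $\varepsilon:=q(\sigma)u+w^\top x$ vanishes on $[0,T-L]$. This time, put

$$
a(z):=\det(zI-A),\qquad r(z):=w^\top\operatorname{adj}(zI-A)B\in\mathcal P_n .
$$

Applying $w^\top\operatorname{adj}(\sigma I-A)$ to $(\sigma I-A)x=Bu$ gives $a(\sigma)w^\top x=r(\sigma)u$. Thus $\eta:=aq+r$ satisfies $\eta(\sigma)u=a(\sigma)\varepsilon$, which vanishes on $[0,T-n-L]$. So $\eta$ solves (3), and $\eta=0$. Since $\deg r<\deg a$, this forces $q=0$ and $r=0$. For large $|z|$ we then have

$$
0=\frac{r(z)}{a(z)}=\sum_{k\ge0}w^\top A^kB\,z^{-k-1},
$$

so $w=0$ by controllability. This proves the claim.

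Finally, consider the linear map that sends an input of length $L$ and an initial state to the resulting input-output window. It maps $\mathbb R^{mL+n}$ onto $\mathfrak B_L(A,B,C,D)$, and it sends the columns of (8) to those of the matrix in (2). The columns of (8) span $\mathbb R^{mL+n}$, so (2) holds. ∎

## IV. Discussion and Further Results

### A. Relation to earlier proofs

The difficulty in the converse is a mismatch of horizons. The relation (3) stops at time $T-n-L$, whereas the relation (7) is needed up to time $T-L$.

The proof of [9, Lem. 5] bridges this gap in the state space. After treating short data separately, it defines a sequence of matrices by a backward recursion and uses them to choose an initial state. It then proves one formula for the earlier states and another, with a double sum, for the last $n-1$ states, each by its own induction. A suitably chosen vector removes the unwanted terms, and the resulting input-state relation is transferred to the output. In our proof, (5) and (6) replace these steps. The $n$ missing instants are supplied by the $n$ free initial values in (6), and the required relation is read off from the quotient $q$.

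We retain three ideas from [9]: placing the poles away from the roots of $\eta$, checking controllability by the Hautus test, and refuting (2) with a free response. Indeed, our pair $(A,B)$ is an instance of the Jordan-block choice suggested there. The construction in [9] also permits other cyclic matrices $A$, which Theorem 2 does not need.

Setting $n$ initial values to zero and propagating them through a difference equation is an idea of Green and Moore [7], as described in the appendix of [6]. That appendix shows that their argument needs an observability assumption, and it asks what follows for necessity in the fundamental lemma. The issue does not arise here, because we are free to choose the system and Lemma 3 realizes *every* solution of (4).

Our sufficiency argument is a polynomial version of the Cayley–Hamilton arguments in [5] and [6], and we claim no novelty for it. In this form, the two halves of Theorem 2 correspond to the two halves of the division theorem. Necessity uses the existence of the quotient and remainder in (5), and sufficiency uses their uniqueness.

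### B. Input-state data

The proof also recovers the input-state version of the theorem (cf. [9, Lem. 5 and Sec. IV-A]). Here we allow $L=0$, in which case the upper block of (8) is absent.

**Corollary 4.** *Let $T\in\mathbb N$ and $L\in[0,T]$. The input $u_{[0,T-1]}$ is persistently exciting of order $n+L$ if and only if (8) has full row rank for every controllable pair $(A,B)$ in (1) and every initial state.*

*Proof.* The rank property was established in the proof of sufficiency. If the input is not persistently exciting of order $n+L$, take the trajectory from the proof of necessity. It has $x_n=f$, so by (7) the nonzero row $\begin{bmatrix}q_0&\cdots&q_{L-1}&0&\cdots&0&1\end{bmatrix}$ annihilates (8). Both arguments remain valid for $L=0$, with $q=0$. ∎

## V. Numerical Example

**Example 5.** Let $n=L=2$, $m=p=1$, and $T=7$, and let the input samples be $0,0,1,0,1,0,1$. This input is persistently exciting of order $3$. It is not so of order $4$, since $\eta(z)=z^3-z$ satisfies (3). With $\lambda=2$, the division (5) reads

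$$
z^3-z=(z-2)^2(z+4)+\bigl(6+11(z-2)\bigr).
$$

By Lemma 3, the remainder gives the controllable system

$$
A=\begin{bmatrix}2&0\\1&2\end{bmatrix},\qquad B=\begin{bmatrix}6\\11\end{bmatrix},\qquad C=\begin{bmatrix}0&1\end{bmatrix},\qquad D=0.
$$

The trajectory constructed in the proof is as follows.

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $u(t)$ | 0 | 0 | 1 | 0 | 1 | 0 | 1 |
| $x_1(t)$ | −1 | −2 | −4 | −2 | −4 | −2 | −4 |
| $y(t)=x_2(t)$ | 0 | −1 | −4 | −1 | −4 | −1 | −4 |

As the quotient $z+4$ predicts, $y(t)+4u(t)+u(t+1)=0$ for all $t\in[0,5]$. The free response $\bar y(t)=2^t$ violates this law, so the data do not span the $2$-restricted behavior.

## VI. Conclusions

We have given a short proof of the theorem of [9] that, for controllable systems with $n$ states, an input is universal for the $L$-restricted behavior exactly when it is persistently exciting of order $n+L$. When the input lacks this excitation, one polynomial division yields both a controllable system on which the experiment can fail and a linear relation that certifies the failure.
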